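\documentclass[conference,a4paper,onecolumn]{IEEEtran}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage[cmex10]{amsmath}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Poi}{\mathrm{Poi}}
\newcommand{\ed}{\mathrm{ed}}

\begin{document}

\title{The Worst-Case Convergence Rate of Genie-Aided Capacity Bounds for the Poisson-Repeat Channel}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The genie-aided upper bound on the capacity of the Poisson-repeat channel with parameter $\lambda$ tells the receiver how many output bits each block of $L$ input bits produces. It exceeds the capacity by at most the entropy rate of this side information, which is about $\ln(\lambda L)/(2L)$ nats. We prove lower bounds on the excess. Its supremum over $\lambda$ is $(1+o(1))\ln L/(2L)$, which determines the worst-case convergence rate together with its constant. For $3/\lambda\le L\le\lambda^{-3}$, the excess equals the entropy rate of the side information up to $O(1+\ln\ln(\lambda L))/L$. In this range the companion lower bound on the capacity is therefore nearly exact, and no refinement can raise it by more than this error term. The case of a fixed $\lambda$ with $L\to\infty$ remains open.
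\end{abstract}

\section{Introduction}
The Poisson-repeat channel (PRC) replaces every input bit by an independent $\Poi(\lambda)$ number of copies. Mitzenmacher and Drinea \cite{MD} used it to lower bound the capacity of the binary deletion channel (BDC), and it continues to serve this purpose \cite{Pap,AD}. Its capacity $C_\lambda$ is unknown. Analytical upper bounds are given in \cite{Che}, and $C_\lambda$ is shown in \cite{CRsticky} to approach one bit as $\lambda\to\infty$.

Kazemi and Duman \cite{KD} adapted to the PRC a method developed for the BDC in \cite{FD}. The input is divided into blocks of $L$ bits, and a genie reveals the output length $V$ of each block. The capacity $C_V$ of the resulting channel satisfies
\begin{equation}
C_V-\frac{H(V)}{L}\le C_\lambda\le C_V .
\label{sandwich}
\end{equation}
Their evaluation of the upper bound improves on \cite{Che} for $\lambda$ above roughly $0.35$. The lower bound was trivial at the block lengths they could reach. They proposed strengthening it by the information that the output carries about the block lengths.

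How far either side of \eqref{sandwich} can be improved depends on where $C_\lambda$ lies in this interval. Upper estimates of order $(\ln L)/L$ for the error of a finite-block approximation go back to Dobrushin \cite{Dob}; see \cite{FD,KM,IPW} for the BDC. As reported in the survey \cite{CRsurvey}, Ahlswede and Wolfowitz \cite{AW} showed that this order cannot be improved for the class of all synchronization channels. We are not aware of a matching lower estimate for the PRC or the BDC. One obstacle is that both $C_V$ and $C_\lambda$ are optima over input distributions that are not known. The recent BDC converses in \cite{Pap,Soy} use other finite computations, and our results do not limit those methods.

In this paper, we show that the genie contributes essentially its entire entropy in two ranges of parameters, one with small $\lambda$ and one with large $\lambda$. We deduce that the worst case over $\lambda$ of $C_V-C_\lambda$ is asymptotic to $\ln L/(2L)$. The main construction is the one for small $\lambda$. It cuts a piece of random length from a capacity-achieving source, and then fits the piece into exactly $L$ bits by deleting or duplicating random bits. The random length adds about $\frac12\ln(\lambda L)$ nats, while the first-order effects of compressing and stretching cancel. We need no property of the source other than its stationarity and optimality. Our constants are absolute but are not evaluated, so we claim no new numerical bound on $C_\lambda$.

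Section II gives the model, the results and three elementary estimates. Section III treats large $\lambda$. For small $\lambda$, Section IV studies blocks of random length, and Section V converts them into blocks of fixed length. Section VI derives the worst-case rate and the consequences for the lower bound and for the BDC. Section VII concludes.

\section{Poisson-Repeat Channel and Main Results}
The input bit $X_i$ is repeated $R_i$ times, where the $R_i$ are i.i.d.\ $\Poi(\lambda)$ and independent of the input $X$. We put $S_i=R_1+\dots+R_i$. The string produced by $X_{a+1},\dots,X_b$ is denoted by $Y(a,b]$, and $Y(b)=Y(0,b]$. Information is measured in nats. The letter $K$ denotes a positive absolute constant that may change from one occurrence to the next. The constants in $O(\cdot)$ are also absolute.

Let $F(L)$ be the maximum of $I(X;Y(L))$ over input distributions. Then $C_V=F(L)/L$, and $C_\lambda=\lim_L F(L)/L$ \cite{Dob}. We study the gap per block,
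\[
G_\lambda(L)=F(L)-LC_\lambda=L\,(C_V-C_\lambda).
\]
Since $V\sim\Poi(\lambda L)$, the bounds of \cite{KD} read
\begin{equation}
0\le G_\lambda(L)\le H(V)\le\tfrac12\ln\!\big(2\pi e(\lambda L+\tfrac1{12})\big).
\label{known}
\end{equation}

\subsection{Lower Bounds on the Gap}
\begin{theorem}\label{small}
Let $0<\lambda\le1$ and $\tau=\min\{\lambda L,\lambda^{-2}\}$. If $\tau\ge3$, then
\[
G_\lambda(L)\ge\tfrac12\ln\tau-\tfrac32\ln\ln\tau-K .
\]
\end{theorem}

\begin{theorem}\label{large}
If $\lambda\ge1$ and $L\le e^{\lambda/2}$, then $G_\lambda(L)\ge\frac12\ln L-K\sqrt\lambda$.
\end{theorem}

\begin{theorem}\label{worst}
For every $L\ge3$,
\[
\tfrac12\ln L-K\sqrt{\ln L}\le\sup_{\lambda>0}G_\lambda(L)\le\tfrac12\ln L+\ln\ln L+K .
\]
\end{theorem}

The computable bounds of \cite{KD}, which limit the output length and the number of repetitions of each bit, are upper bounds on $C_V$. These lower bounds on the gap therefore apply to them as well.

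\subsection{Elementary Estimates}
Let $A$ and $B$ be the outputs of two consecutive parts of the input, and let $AB$ be their concatenation. They are independent given $X$, so
\begin{equation}
I(X;AB)\le I(X;A,B)=I(X;A)+I(X;B)-I(A;B).
\label{sub}
\end{equation}
We write $\ed(y,z)$ for the least number of insertions and deletions that turn $y$ into $z$. For a given input, the distance between two outputs is at most the $\ell^1$ distance between their vectors of repetition counts.

\begin{lemma}\label{edit}
For random binary strings $Y,Z$ and $0<\eta\le1/6$,
\[
H(Z|Y)\le6\eta\,(\E|Y|+1)+\ln(1/\eta)\,\E\,\ed(Y,Z).
\]
\end{lemma}
\begin{IEEEproof}
Describe $Z$ by a script that reads $Y$ from the left. There are four instructions: insert $0$, insert $1$, delete the next bit, and copy the next bit (or halt if none is left). Give the first three probability $\eta$ each, and the last probability $1-3\eta\ge e^{-6\eta}$. Given $Y$, the complete scripts have total probability at most one. Some script for $Z$ has $\ed(Y,Z)$ instructions of the first three kinds and at most $|Y|+1$ of the last kind.
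\end{IEEEproof}

\begin{lemma}\label{conc}
Let $f$ be a function of independent Poisson variables $R_i$ with total mean at most $s$. If $f$ is $1$-Lipschitz in the $\ell^1$ distance, then $P(|f-\E f|\ge b)\le2e^{-b^2/(8s)}$ for $0\le b\le4s$.
\end{lemma}
\begin{IEEEproof}
Reveal the variables one at a time, and let $R_i'$ be an independent copy of $R_i$. By Jensen's inequality and symmetry, the conditional moment generating function of the $i$-th martingale difference is at most $\E\cosh(z(R_i-R_i'))=\exp(2(\cosh z-1)\E R_i)$. Hence $\E e^{z(f-\E f)}\le e^{2sz^2}$ for $|z|\le1$. Take $z=\pm b/(4s)$.
\end{IEEEproof}

\begin{lemma}\label{tv}
Let the discrete pairs $(N,Z)$ and $(N',Z')$ be within total variation distance $\epsilon$. If $N,N'$ are nonnegative integers with means at most $s$, then $|H(N|Z)-H(N'|Z')|\le3+\epsilon\ln(1+s)$.
\end{lemma}
\begin{IEEEproof}
We may assume that $\epsilon>0$ is the exact distance. Couple the pairs so that they differ on an event $\mathcal E$ of probability $\epsilon$. Conditioning on its indicator gives $H(N|Z)\le\ln2+H(N'|Z')+\epsilon H(N|\mathcal E)$. The geometric distribution maximizes entropy for a given mean, so $H(N|\mathcal E)\le1+\ln(1+s/\epsilon)$. This gives one inequality, and the other is symmetric.
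\end{IEEEproof}

\section{The Gap for Large $\lambda$}
We prove Theorem \ref{large} first, since the proof also gives a capacity estimate that is needed later. Because $G_\lambda\ge0$, we may assume that $\lambda$ exceeds a large absolute constant. Deletions are then rare, and we use the run-length description that is standard for sticky channels \cite{Mit}.

\subsection{The Run-Length Channel}
Consider the memoryless channel that maps $r\in\{1,\dots,m\}$ to $N\sim W_r=\Poi(\lambda r)$, where $m\ge\sqrt\lambda$. Let $c_m$ be the maximum of $I(r;N)/\E r$, and let $c=\sup_m c_m$. For an input of $m$ bits, the PRC output is determined by the first bit, the number of runs, and the output length of each run. Revealing the first two of these gives $F(m)\le\ln(2m)+mc_m$. Hence $C_\lambda\le c$.

Take $r$ with probabilities proportional to $2^{-r}$ on $1\le r\le\sqrt\lambda$. Then $H(r)\ge(\ln2)\E r-K2^{-\sqrt\lambda}$. By Lemma \ref{conc}, rounding $N/\lambda$ recovers $r$ except with probability $2e^{-\sqrt\lambda/32}$. Fano's inequality gives
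\begin{equation}
c_m\ge\ln2-\delta,\qquad\delta=e^{-\sqrt\lambda/40}.
\label{cm}
\end{equation}

Let the distribution $p$ attain $c_m$, and let $q$ be its output distribution. It maximizes $I(r;N)-c_m\E r$, with maximum zero. The optimality condition for capacity per unit cost \cite{AG} is
\begin{equation}
D(W_r\|q)=c_mr\quad\text{whenever }p_r>0 .
\label{kkt}
\end{equation}
Since $q\ge p_rW_r$, it follows that $p_r\le e^{-c_mr}\le e^{-r/2}$. In particular, $c_m\le\ln2$, the mean of $p$ is at most $4$, and its variance is at most $K$. By \eqref{cm}, $\sum_{r\ge1}e^{-c_mr}\le1+K\delta$. Comparing with $\sum_rp_r=1$ gives $p_r\ge2^{-r}-K\delta$, and therefore
\begin{equation}
p_r\ge2^{-r-1}\quad\text{for }r\le k+1,\qquad k=\lfloor\sqrt\lambda/40\rfloor .
\label{mass}
\end{equation}

\subsection{A Block of Exactly $L$ Bits}
Let $(r_i,N_i)$ be i.i.d.\ input-output pairs with $r_i\sim p$, and put $T_n=r_1+\dots+r_n$. Let $u_L$ be the probability that $T_\nu=L$ for some $\nu\ge0$. We have
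\[
\sum_{j=0}^{L}u_{L-j}P(r_1>j)=1,\qquad u_{L-j}\le p_1^{-j}u_L\le4^ju_L .
\]
The terms with $j$ beyond an absolute constant sum to at most $1/2$. Hence $u_L\ge1/K$.

Condition on $L$ being hit, and let $X$ start with $0$ and have run lengths $r_1,\dots,r_\nu$. The vector $\mathbf N=(N_1,\dots,N_\nu)$ takes the value $\mathbf n=(n_1,\dots,n_\nu)$ with probability $u_L^{-1}\pi(\mathbf n)\prod_iq(n_i)$. Here $\pi(\mathbf n)=P(T_\nu=L\,|\,N_1=n_1,\dots,N_\nu=n_\nu)$ is computed in the unconditioned model. By \eqref{kkt} and Jensen's inequality,
\begin{equation}
I(X;\mathbf N)=c_mL+\ln u_L-\E\ln\pi(\mathbf N)\ge c_mL-K-\ln\E\pi(\mathbf N).
\label{bridge}
\end{equation}

Let $n_0=\lfloor L/8\rfloor$ and $\Psi=\max_tP(T_{n_0}=t\,|\,N_1,\dots,N_{n_0})$, again in the unconditioned model. The $r_i$ are independent given the $N_i$, so $\pi(\mathbf N)\le\Psi$ when $\nu\ge n_0$. Chebyshev's inequality gives $P(T_{n_0}>L)\le K/L$. Thus
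\[
\E\pi(\mathbf N)\le u_L^{-1}(\E\Psi+K/L),
\]
where the expectation on the right is unconditioned.

We bound $\E\Psi$ by the classical device of extracting fair coins from a sum. Put $\beta(n)=\min\{p_kW_k(n),p_{k+1}W_{k+1}(n)\}$ and $\beta=\sum_n\beta(n)$. By \eqref{mass} and the Cauchy--Schwarz inequality,
\[
\beta\ge2^{-k-3}\Big(\sum_n\sqrt{W_k(n)W_{k+1}(n)}\Big)^2=2^{-k-3}e^{-\lambda(\sqrt{k+1}-\sqrt k)^2}\ge e^{-K\sqrt\lambda}.
\]
If $r_i\in\{k,k+1\}$, mark the index $i$ with probability $\beta(N_i)/(p_{r_i}W_{r_i}(N_i))$. The number $M$ of marks among the first $n_0$ indices is binomial with success probability $2\beta$. Given the outputs and the marks, the $r_i$ are independent, and each marked one is uniform on $\{k,k+1\}$. A sum of $M$ fair bits has no atom larger than $(M+1)^{-1/2}$. Therefore
\[
\E\Psi\le\big(\E(M+1)^{-1}\big)^{1/2}\le\big(2\beta(n_0+1)\big)^{-1/2}\le e^{K\sqrt\lambda}L^{-1/2}.
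\]

Finally, $\mathbf N$ is the list of run lengths of $Y(L)$ unless some $N_i$ is zero. This event has probability at most $Le^{-\lambda}\le1/L$. Conditioning on its indicator gives $I(X;\mathbf N)\le I(X;Y(L))+2\ln2$. Substituting in \eqref{bridge} and letting $m\to\infty$, we obtain
\begin{equation}
F(L)\ge cL+\tfrac12\ln L-K\sqrt\lambda\qquad(L\le e^{\lambda/2}).
\label{Flarge}
\end{equation}
Since $C_\lambda\le c$, this proves Theorem \ref{large}.

Taking $L=\lfloor e^{\lambda/2}\rfloor$ in \eqref{Flarge} and using \eqref{known} gives $C_\lambda\ge c-K\lambda e^{-\lambda/2}$. So there is an absolute constant $\lambda_0$ such that
\begin{equation}
C_\lambda\ge\ln2-2e^{-\sqrt\lambda/40}\ge\tfrac12\qquad(\lambda\ge\lambda_0).
\label{Clarge}
\end{equation}
Sending each bit $n$ times shows that $C_\lambda\ge C_{n\lambda}/n$. With $n=\lceil\lambda_0/\lambda\rceil$, this yields
\begin{equation}
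C_\lambda\ge\lambda/K\qquad(\lambda\le1).
\label{Csmall}
\end{equation}

\section{Blocks with a Random Length}
We turn to Theorem \ref{small}. Because $G_\lambda\ge0$, we may assume that $\tau$ exceeds a large absolute constant. Then $\lambda\le\tau^{-1/2}$ is below a small absolute constant. Both assumptions are in force in this section and the next.

We start from a stationary source that attains the capacity. Its existence is known \cite{Dob,KM}, and we include the short argument for the form we use.

\begin{lemma}\label{source}
There is a stationary binary process $X=(X_i)_{i\in\mathbb Z}$ such that, for all $\ell\ge1$,
\begin{equation}
\ell C_\lambda\le I(X;Y(\ell))\le\ell C_\lambda+K\ln(2+\lambda\ell).
\label{opt}
\end{equation}
\end{lemma}
\begin{IEEEproof}
The upper bound holds for every input by \eqref{known}. Take an optimal input of length $n$, pad it with zeros, and shift it by a uniform offset in $\{0,\dots,n-1\}$. A subsequential weak limit as $n\to\infty$ is stationary. For each of the $\ell$ phases, cut the optimal input into blocks of length $\ell$ and at most two shorter blocks, and apply \eqref{sub}. Summing over the phases shows that the mutual informations of all its windows of length $\ell$ add up to at least $\ell nC_\lambda-2\ell^2\ln2$. Divide by $n$, and use the concavity and continuity of mutual information in the input distribution.
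\end{IEEEproof}

From now on, $X$ denotes this process, and $h_\ell=H(Y(\ell)|X)$.

\subsection{Locating a Block Boundary}
The chain rule gives
\begin{equation}
h_{2\ell}=2h_\ell-H(S_\ell\,|\,X,Y(2\ell)).
\label{double}
\end{equation}
A doubling identity of this kind is used for uniform inputs to the BDC in \cite{IPW}, where the last term is bounded by the unconditional entropy. We show that this term is at most a constant. The reason is that two distant alignments of the same output force the input to be nearly periodic, and nearly periodic inputs carry little information.

\begin{lemma}\label{local}
For all $\ell\ge1$, $H(S_\ell\,|\,X,Y(2\ell))\le K$.
\end{lemma}
\begin{IEEEproof}
Only the first $2\ell$ positions are involved. Let $R'$ be a conditionally independent copy of $R$ given $(X,Y(2\ell))$, with partial sums $S_i'$. The pairs $(X,R)$ and $(X,R')$ have the same distribution and produce the same output. The variable $U=S_\ell-S_\ell'$ is symmetric, and
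\[
H(S_\ell|X,Y(2\ell))=H(S_\ell|X,Y(2\ell),S_\ell')\le H(U).
\]
We will prove that
\begin{equation}
P(U=n)\le Kn^{-6/5}\ln n
\label{tail}
\end{equation}
for all $n$ above an absolute constant. This gives $\E\ln(1+|U|)\le K$. Comparison with the distribution proportional to $(1+|n|)^{-2}$ then gives $H(U)\le K$.

Put $p=\lfloor n/\lambda\rfloor$, $k=\lfloor n^{1/5}\rfloor$ and $b=n^{2/3}$. Suppose first that $kp>\ell$. Then $\lambda\ell\le n^{6/5}$, and $U=n$ requires $S_\ell$ or $S_\ell'$ to deviate from its mean by at least $n/2$. By Lemma \ref{conc}, this has probability at most $4e^{-n^{4/5}/32}$. We may therefore assume that $kp\le\ell$.

\emph{Step 1: Distant alignments force repetition.}
For $1\le j\le k$, let $Z_j$ and $Z_j'$ be the outputs of the positions in $(\ell+(j-1)p,\ell+jp]$ under $R$ and $R'$, respectively. Let $\mathcal E$ be the event that $U=n$ and
\[
|S_{\ell+jp}-S_\ell-jn|\le b,\qquad|S'_{\ell+jp}-S'_\ell-jn|\le b\qquad(1\le j\le k).
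\]
The mean of $S_{\ell+jp}-S_\ell$ is within $k\le b/2$ of $jn$. Hence Lemma \ref{conc} gives
\begin{equation}
P(U=n)\le P(\mathcal E)+4ke^{-n^{2/15}/32}.
\label{UE}
\end{equation}
On $\mathcal E$, the strings $Z_j$ and $Z'_{j+1}$ are substrings of $Y(2\ell)$ whose corresponding endpoints differ by at most $2b$. Thus $\ed(Z_j,Z'_{j+1})\le4b$ for $j<k$.

Call $x$ \emph{repetitive} if $P(\mathcal E|X=x)>n^{-2}$. Let $\pi$ be the probability that $X$ is repetitive, so that $P(\mathcal E)\le\pi+n^{-2}$. For two distributions on strings, let $\rho$ be the least expected value of $\ed$ over their couplings.

Fix a repetitive $x$ and a function $f$ that is $1$-Lipschitz for $\ed$. Given $X=x$, each of $f(Z_j)$ and $f(Z'_{j+1})$ is within $b$ of its mean, except with probability $2e^{-n^{1/3}/8}$. Since $4e^{-n^{1/3}/8}<n^{-2}$, both are within $b$ of their means at some outcome in $\mathcal E$. The two means therefore differ by at most $6b$. By Kantorovich--Rubinstein duality, the conditional distributions of $Z_j$ and $Z_{j+1}$ are within $\rho$-distance $6b$. Consequently, the conditional distribution of every $Z_j$ is within $6kb\le6n^{13/15}$ of that of $Z_1$.

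\emph{Step 2: Classes of similar words.}
Let $\epsilon\le1/6$ be an absolute constant, to be chosen below. We may assume that $\lambda\le\epsilon/2$. Divide a word of length $p$ into cells of $\lfloor\epsilon/\lambda\rfloor$ positions, the last cell possibly being shorter. For each cell, record $\lfloor\theta/\epsilon\rfloor$, where $\theta$ is its fraction of ones. This partitions the words into at most $(1+1/\epsilon)^{2n/\epsilon+1}$ classes.

Couple the outputs of two words in one class so that corresponding cells produce the same number $N$ of bits. Let $\nu\le\epsilon$ be the mean of $N$. When $N=1$, the two bits can be made equal except with probability $\epsilon$. The expected distance due to this cell is at most
\[
2\epsilon\nu+2\E[N\mathbf 1\{N\ge2\}]=2\epsilon\nu+2\nu(1-e^{-\nu})\le4\epsilon\nu .
\]
So the output distributions of two words in one class are within $\rho$-distance $4\epsilon n$.

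\emph{Step 3: Repetition loses information.}
Condition on $X$ being repetitive and on the class of $(X_{\ell+1},\dots,X_{\ell+p})$. For large $n$, Steps 1 and 2 place the distribution of $Z_j$ given any such $X=x$ within $5\epsilon n$ of the output distribution of one fixed word in the class. The same holds for the mixture over $x$. By Lemma \ref{edit} with $\eta=\epsilon$, applied in both directions, all their entropies are within
\[
\gamma=6\epsilon(n+1)+5\epsilon n\ln(1/\epsilon)
\]
of one number. Under this conditioning, $I(X;Z_j)\le2\gamma$.

Let $Z=Z_1\cdots Z_k$. Revealing the class and using \eqref{sub}, we obtain
\[
I(X;Z\,|\,X\text{ repetitive})\le(2n/\epsilon+1)\ln(1+1/\epsilon)+2k\gamma .
\]
By \eqref{Csmall}, $kpC_\lambda\ge kn/K$. Choose $\epsilon$ small and then $n$ large, so that the right-hand side is at most $kpC_\lambda/2$. For the nonrepetitive inputs, we use \eqref{known}. Together with \eqref{opt}, this gives
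\[
kpC_\lambda\le I(X;Z)\le\ln2+\tfrac12\pi kpC_\lambda+(1-\pi)(kpC_\lambda+K\ln n).
\]
Hence $\pi\le Kn^{-6/5}\ln n$, and \eqref{tail} follows from \eqref{UE}.
\end{IEEEproof}

\subsection{The Information Gained from a Random Length}
Let $Y_1Y_2\cdots$ be the infinite output sequence of $X_1X_2\cdots$, and write $Y_i^j=Y_i\cdots Y_j$. Let $Q(y)$ be the probability that this sequence starts with $y$.

\begin{lemma}\label{cross}
For all $\ell\ge1$, $-\E\ln Q(Y(\ell))\ge h_\ell+\ell C_\lambda-K$.
\end{lemma}
\begin{IEEEproof}
Put $\Phi_j=-\ln Q(Y_1^j)$, which is nondecreasing in $j$. Define
\[
M_j=\sup_{n\ge0}\ \ln\frac{Q(Y_1^j)\,Q(Y_{j+1}^{j+n})}{Q(Y_1^{j+n})} .
\]
Given $Y_1^j$, the ratio is a nonnegative supermartingale in $n$ that starts at one. So $M_j\ge0$, and Ville's maximal inequality gives $P(M_j\ge z)\le e^{-z}$. By definition,
\[
-\ln Q(Y(i,i+\ell])\ge\Phi_{S_{i+\ell}}-\Phi_{S_i}-M_{S_i}.
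\]
Sum over $0\le i<m$ and take expectations. By stationarity and telescoping,
\begin{equation}
-m\,\E\ln Q(Y(\ell))\ge\ell\,\E\Phi_{S_m}-\ell\,\E\Phi_{S_\ell}-\E\sum_{i<m}M_{S_i}.
\label{tele}
\end{equation}
Here $\E\Phi_{S_\ell}\le H(Y(\ell))<\infty$, because $Q(y)\ge P(Y(\ell)=y)$.

The number $\Gamma_j$ of indices $i\ge0$ with $S_i=j$ satisfies $P(\Gamma_j>a)\le e^{-\lambda a}$ for integers $a\ge0$. Also, $P(S_m\ge j)\le e^{2\lambda m-j}$. H\"older's inequality gives
\[
\E\sum_{i<m}M_{S_i}\le\sum_{j\ge0}\|\Gamma_j\|_4\|M_j\|_4P(S_m\ge j)^{1/2}\le\frac K\lambda(\lambda m+1).
\]

The weights $Q(y)/((|y|+1)(|y|+2))$ form a probability distribution on finite strings. Hence $\E\Phi_{S_m}\ge H(Y(m))-2\ln(\lambda m+2)$. By \eqref{double} and Lemma \ref{local}, there is a single constant $K$ with $h_{2a}-K\ge2(h_a-K)$ for all $a$. When $m/\ell$ is a power of two, it follows that
\[
H(Y(m))=I(X;Y(m))+h_m\ge mC_\lambda+\frac m\ell(h_\ell-K).
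\]
Divide \eqref{tele} by $m$ and let $m\to\infty$ along these values.
\end{IEEEproof}

Let $g=\lceil1/\lambda\rceil$, so that $1\le\lambda g\le2$.

\begin{lemma}\label{random}
Let $w\ge1$ be an integer with $gw<L$. Let $J$ be uniform on $\{-w,\dots,w\}$ and independent of $(X,R)$. Then
\[
I\big(X,J;Y(L+gJ)\big)\ge LC_\lambda+\ln w-K .
\]
\end{lemma}
\begin{IEEEproof}
Let $\bar P$ be the distribution of $\bar Y=Y(L+gJ)$. Let $\Xi_n$ be the number of $j\in\{-w,\dots,w\}$ with $S_{L+gj}=n$. For $|y|=n$, we have $(2w+1)\bar P(y)=\E[\Xi_n\mathbf 1\{Y_1^n=y\}]$. By the Cauchy--Schwarz inequality,
\[
(2w+1)^2\sum_y\frac{\bar P(y)^2}{Q(y)}\le\sum_n\E\,\Xi_n^2=\sum_{j,j'}e^{-\lambda g|j-j'|}\le3(2w+1).
\]
Jensen's inequality now gives $H(\bar Y)\ge-\E\ln Q(\bar Y)+\ln((2w+1)/3)$. Subtract $H(\bar Y|X,J)=\E h_{L+gJ}$, and apply Lemma \ref{cross} to each length $L+gj$.
\end{IEEEproof}

\section{Fitting a Random Length into a Fixed Block}
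Lemma \ref{random} does not yet bound $F(L)$, because the input length is random. Conditioning on $J$ could lose the entire gain $\ln w$. Instead, we first adjust the repetition rate so that the total mean output length no longer depends on $J$. We then simulate the adjusted channel with exactly $L$ input bits.

\subsection{Dependence on the Repetition Rate}
\begin{lemma}\label{average}
Let $s\ge1$ and $\Lambda=\ln(s+2)$. Let $\psi(\mu)=\E\Delta(N)$, where $N\sim\Poi(\mu s)$ and $0\le\Delta(n)\le n$. If $|\mu-1|\le1/(2\sqrt{s\Lambda})$, then
\[
|\psi'(\mu)|\le K\sqrt{s\Lambda}\,(\psi(1)+1),\qquad|\psi''(\mu)|\le Ks\Lambda\,(\psi(1)+1).
\]
\end{lemma}
\begin{IEEEproof}
We have $1/2\le\mu\le3/2$. Differentiating the Poisson probabilities gives
\[
\psi'(\mu)=\mu^{-1}\E[\Delta(N)(N-\mu s)],\qquad\psi''(\mu)=\mu^{-2}\E[\Delta(N)((N-\mu s)^2-N)].
\]
If $|n-\mu s|\le8\sqrt{s\Lambda}$, the likelihood ratio of $\Poi(\mu s)$ to $\Poi(s)$ at $n$ is
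\[
\mu^ne^{-(\mu-1)s}\le e^{(\mu-1)(n-s)}\le e^5 .
\]
Since $\Delta\ge0$, these values of $n$ contribute at most $K\sqrt{s\Lambda}\,\psi(1)$ and $Ks\Lambda\,\psi(1)$, respectively. By Lemma \ref{conc}, the other values have probability at most $Ks^{-4}$. Both integrands have second moment at most $Ks^4$, so these values contribute at most $K$.
\end{IEEEproof}

Let $\phi_\ell(\mu)$ be the mutual information obtained when $X_1,\dots,X_\ell$ is sent through the PRC with parameter $\mu\lambda$. For an arbitrary input, such as a good code, this function can have a sharp corner. Optimality rules this out, because it makes $\phi_\ell(1)$ nearly additive in $\ell$.

\begin{lemma}\label{smooth}
Let $s=\lambda\ell\ge1$, $\Lambda=\ln(s+2)$ and $|\mu-1|\le1/(2\sqrt{s\Lambda})$. For positive integers $a,b$ with $a+b=\ell$,
\begin{equation}
|\phi_a'(\mu)+\phi_b'(\mu)-\phi_\ell'(\mu)|\le Ks^{1/2}\Lambda^{3/2}.
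\label{add}
\end{equation}
Moreover, $|\phi_\ell'(\mu)|\le Ks$ and $|\phi_\ell''(\mu)|\le Ks\Lambda^3$.
\end{lemma}
\begin{IEEEproof}
Let $f(\ell,n)=I(X;Y(\ell)\,|\,S_\ell=n)$. This quantity lies in $[0,n]$ and does not depend on the repetition rate. The output length is independent of $X$, so $\phi_\ell(\mu)=\E f(\ell,N)$ with $N\sim\Poi(\mu s)$. The defect $\psi=\phi_a+\phi_b-\phi_\ell$ therefore has the form in Lemma \ref{average}, with
\[
\Delta(n)=\E[f(a,N_1)+f(b,n-N_1)]-f(\ell,n),\qquad N_1\sim\mathrm{Bin}(n,a/\ell).
\]
Clearly $\Delta(n)\le n$. Revealing $N_1$ and applying \eqref{sub} conditionally on the two output lengths shows that $\Delta(n)\ge0$. By \eqref{opt}, $\psi(1)\le K\Lambda$. Lemma \ref{average} gives \eqref{add} and $|\psi''(\mu)|\le Ks\Lambda^2$.

Now halve the block repeatedly, as evenly as possible, and stop at the first depth $i$ with $s_i=s/2^i\le4$. The restriction on $\mu$ holds for every piece, since it is weaker for shorter pieces. There are at most $s$ final pieces, each with mean output length between $1$ and $5$. By Lemma \ref{average}, each contributes at most $K$ to either derivative. At an earlier depth $i$, the $2^i$ defects contribute at most $Ks\,s_i^{-1/2}\ln^{3/2}(s_i+2)$ to the first derivative, and at most $Ks\Lambda^2$ to the second. The first contributions sum to at most $Ks$, and there are $O(\Lambda)$ depths.
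\end{IEEEproof}

\subsection{Equalizing the Mean Output Length}
For the rest of this section, we fix
\[
\ell=\lfloor\tau/\lambda\rfloor\le L,\qquad w=\big\lfloor\tau^{1/2}(\ln\tau)^{-3/2}\big\rfloor,\qquad\ell_j=\ell+gj,\qquad\mu_j=\ell/\ell_j\qquad(|j|\le w).
\]
Since $\tau$ is large, $w\ge1$ and $gw\le\ell/2$. We also have
\begin{equation}
\lambda\ell_j=\tau+O(w),\qquad\mu_j-1=-gj/\ell+O(w^2/\tau^2)=O(w/\tau).
\label{mu}
\end{equation}
In particular, Lemmas \ref{average} and \ref{smooth} apply with $s=\lambda\ell_j$ for all $\mu$ between $1$ and $\mu_j$.

Let $J$ be as in Lemma \ref{random}. Send the first $L-\ell$ bits of $X$ with repetition rate $\lambda$, and the next $\ell_J$ bits with rate $\mu_J\lambda$. Denote the concatenated output by $\tilde Y$.

\begin{lemma}\label{rate}
$I(X,J;\tilde Y)\ge I(X,J;Y(L+gJ))-K$.
\end{lemma}
\begin{IEEEproof}
Given $J=j$, let $A=Y(L-\ell)$. Let $B$ be the output of the next $\ell_j$ bits at rate $\mu\lambda$, and put $N=|B|$. The pair $(A,B)$ is equivalent to $(AB,N)$, so \eqref{sub} gives
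\begin{equation}
I(X;AB)=I(X;A)+\phi_{\ell_j}(\mu)-I(A;B)-H(N|AB)+H(N|X,AB).
\label{split}
\end{equation}
We compare each term at $\mu=\mu_j$ and at $\mu=1$. The first term does not change.

For the second term, we apply \eqref{add} to the longer of the lengths $\ell$ and $\ell_j$, split into the shorter length and $g|j|$. For $j\ne0$, Lemma \ref{smooth} gives $|\phi'_{g|j|}(1)|\le Kw$. Hence, for all $j$,
\[
|\phi'_{\ell_j}(1)-\phi'_\ell(1)|\le K\tau^{1/2}(\ln\tau)^{3/2}\le K\tau/w .
\]
Also $|\phi_\ell'(1)|\le K\tau$ and $|\phi''_{\ell_j}|\le K\tau(\ln\tau)^3\le K\tau^2/w^2$. Taylor's formula and \eqref{mu} yield
\[
\phi_{\ell_j}(\mu_j)-\phi_{\ell_j}(1)=-\frac{gj}{\ell}\,\phi'_\ell(1)+O(1).
\]
The term that is linear in $j$ vanishes on averaging over $J$.

For the third term, we first show that $I(A;B)\le K\ln\tau$ at $\mu=1$. Send the two-sided source through the channel in consecutive blocks of length $\ell_j$, with outputs $B_i$, indexed so that $B_0=B$. By \eqref{opt}, the stationary sequence $(B_i)$ has entropy rate at least $\ell_jC_\lambda+h_{\ell_j}$, while $H(B_0)\le\ell_jC_\lambda+h_{\ell_j}+K\ln\tau$. Conditional entropies given a finite past are at least the entropy rate. So for every $m$,
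\[
I(B_{-m},\dots,B_{-1};B_0)\le K\ln\tau .
\]
For a suitable $m$, the string $A$ is determined by $B_{-m},\dots,B_{-1}$ and one Poisson count of mean at most $\lambda\ell_j$, which specifies where $A$ starts. This count has entropy at most $K\ln\tau$, which proves the claim.

Since $N$ is independent of $A$, we have $I(A;B)=\E\Delta(N)$ with $\Delta(n)=I(A;B|N=n)\in[0,n]$. The function $\Delta$ does not depend on $\mu$. By Lemma \ref{average}, the derivative of $I(A;B)$ in $\mu$ is $O(\tau/w)$. The third term thus changes by $O(1)$.

For the last two terms, observe that the distribution of the input and of $(A,B)$, given $N$, does not depend on $\mu$. Moreover, $D(\Poi(\mu s)\|\Poi(s))\le s(\mu-1)^2$. By Pinsker's inequality, the joint distributions at $\mu_j$ and at $1$ are within total variation distance $Kw/\sqrt\tau\le K/\ln\tau$. By Lemma \ref{tv}, both terms change by $O(1)$.

Averaging \eqref{split} over $j$ gives $I(X;\tilde Y|J)=I(X;Y(L+gJ)|J)+O(1)$. The same total variation estimate, with Lemma \ref{tv} applied to $J+w$, gives $I(J;\tilde Y)=I(J;Y(L+gJ))+O(1)$. Adding the two relations completes the proof.
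\end{IEEEproof}

\subsection{Simulation with Exactly $L$ Bits}
Given $J=j$, let $m=g|j|$. Choose $m$ distinct positions uniformly among the last $\ell_j$ positions of $X_1,\dots,X_{L+gj}$. Delete these bits if $j>0$, and duplicate them if $j<0$. The resulting word $X^*$ has exactly $L$ bits. Let $Y^*$ be its output over the PRC with parameter $\lambda$.

Random repetition at the transmitter is used in \cite{MD} to simulate one channel exactly by another. Here the simulation is only approximate. A direct coupling has of order $w$ errors, and we use exchangeability to gain a factor of $\lambda$.

\begin{lemma}\label{fit}
The triples $(X,J,Y^*)$ and $(X,J,\tilde Y)$ can be coupled, with the same $(X,J)$, so that $H(\tilde Y|Y^*)\le K$.
\end{lemma}
\begin{IEEEproof}
Fix $J=j$, and use the same repetition counts for the first $L-\ell$ bits. For $j=0$ we use the same counts everywhere, so assume that $j\ne0$. We couple the counts of the last $\ell_j$ bits, independently of $X$.

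Let the vector $\alpha$ have $m$ entries equal to $0$ if $j>0$, or equal to $2\lambda$ if $j<0$, and let its other $\ell_j-m$ entries equal $\lambda$. Let all $\ell_j$ entries of $\beta$ equal $\mu_j\lambda$. Write $R^\alpha$ and $R^\beta$ for vectors of independent Poisson counts with these means. The counts for $Y^*$ are distributed as a uniformly random permutation of $R^\alpha$. The counts for $\tilde Y$ are distributed as $R^\beta$, which is exchangeable. Both $\alpha$ and $\beta$ have sum $\lambda\ell$ and entries at most $2\lambda$, and
\[
\kappa=\sum_i(\alpha_i-\beta_i)_+=\sum_i(\beta_i-\alpha_i)_+\le\lambda m\le2w .
\]

Think of the counts as balls in positions. Start both vectors from the same independent $\Poi(\min\{\alpha_i,\beta_i\})$ counts, and add a common $\Poi(\kappa)$ number of extra balls. Each extra ball independently goes to position $i$ of $R^\alpha$ with probability $(\alpha_i-\beta_i)_+/\kappa$, and to position $i'$ of $R^\beta$ with probability $(\beta_{i'}-\alpha_{i'})_+/\kappa$. Both vectors have the required distributions.

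Call an extra ball \emph{bad} if it shares its position with another ball in at least one of the vectors. The expected number of bad balls is at most
\[
\sum_i(\alpha_i-\beta_i)_+(1-e^{-\alpha_i})+\sum_i(\beta_i-\alpha_i)_+(1-e^{-\beta_i})\le4\lambda\kappa .
\]
Remove the bad balls. Each vector then consists of the common counts plus the same number of single balls in otherwise empty positions, so the two are permutations of each other. Hence there is a random permutation $\sigma$ with
\[
\E\|R^\alpha-\sigma R^\beta\|_1\le8\lambda\kappa\le16\lambda w .
\]
Let $\Pi$ be an independent uniform permutation. Use the counts $\Pi R^\alpha$ for $Y^*$ and $\Pi\sigma R^\beta$ for $\tilde Y$. The latter have the correct distribution, because $\Pi\sigma$ is uniform and independent of $R^\beta$.

The two outputs now agree outside their last $N$ bits, where $N\sim\Poi(\lambda\ell)$ is the common number of balls. Let $M=\max\{N,\lceil2\tau\rceil\}$. Since $\lambda\ell\le\tau$, we have $\E M-\lceil2\tau\rceil\le\mathrm{Var}(N)/\tau\le1$, and so $H(M)\le K$. Reveal $M$, and apply Lemma \ref{edit} with $\eta=1/\tau$ to the last $M$ bits of the two outputs, or to the whole outputs if they are shorter. This gives
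\[
H(\tilde Y|Y^*)\le K+16\lambda w\ln\tau\le K,
\]
where the last step uses $\lambda\le\tau^{-1/2}$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{small}]
By data processing and Lemmas \ref{fit}, \ref{rate} and \ref{random},
\[
F(L)\ge I(X^*;Y^*)\ge I(X,J;Y^*)\ge I(X,J;\tilde Y)-H(\tilde Y|Y^*)\ge LC_\lambda+\ln w-K .
\]
Finally, $\ln w\ge\frac12\ln\tau-\frac32\ln\ln\tau-\ln2$.
\end{IEEEproof}

\section{Consequences for the Genie-Aided Bounds}
We first determine the worst-case convergence rate.

\begin{IEEEproof}[Proof of Theorem \ref{worst}]
For the lower bound, take $\lambda=2\ln L$ in Theorem \ref{large}. For the upper bound, let $\lambda_1=\max\{\lambda_0,(40\ln L)^2\}$. If $\lambda\le\lambda_1$, then \eqref{known} gives $G_\lambda(L)\le\frac12\ln L+\ln\ln L+K$. If $\lambda>\lambda_1$, then \eqref{Clarge} gives $G_\lambda(L)\le L(\ln2-C_\lambda)\le2$.
\end{IEEEproof}

Next, consider the refinement of the lower bound proposed in \cite{KD}. One sends $m$ independent blocks, each attaining $F(L)$. If $Y$ is the output and $V^m$ is the list of block output lengths, then
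\begin{equation}
I(X;Y)\ge mF(L)-mH(V)+I(Y;V^m).
\label{refine}
\end{equation}
The lower bound in \eqref{sandwich} drops the last term. For small $\lambda$, we can now bound what is lost by doing so.

\begin{corollary}
If $3/\lambda\le L\le\lambda^{-3}$, then
\[
0\le C_\lambda-\Big(C_V-\frac{H(V)}L\Big)\le\frac{\frac32\ln\ln(\lambda L)+K}{L},
\qquad
\limsup_{m\to\infty}\frac{I(Y;V^m)}m\le\tfrac32\ln\ln(\lambda L)+K .
\]
\end{corollary}
\begin{IEEEproof}
Here $\lambda<1$ and $\tau=\lambda L$. Theorem \ref{small} and \eqref{known} give
\[
0\le H(V)-G_\lambda(L)\le\tfrac32\ln\ln(\lambda L)+K,
\]
which is the first statement. For the second, substitute $I(X;Y)\le F(mL)=mLC_\lambda+o(m)$ in \eqref{refine}.
\end{IEEEproof}

Thus, as $\lambda L$ grows within this range, the refinement recovers a vanishing fraction of the penalty $H(V)$. Almost the whole penalty can instead be subtracted from the upper bound.

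The conclusion carries over, in a narrower range, to the corresponding bound of \cite{FD} for the BDC. Let $G^{\mathrm{del}}_\lambda(L)$ be the gap per block for the BDC with deletion probability $1-\lambda$.

\begin{corollary}
If $\lambda\le1/6$ and $3/\lambda\le L\le1/(\lambda^2\ln(1/\lambda))$, then
\[
\tfrac12\ln(\lambda L)-\tfrac32\ln\ln(\lambda L)-K\le G^{\mathrm{del}}_\lambda(L)\le\tfrac12\ln(\lambda L)+K .
\]
\end{corollary}
\begin{IEEEproof}
The monotone coupling of a Bernoulli and a Poisson variable with mean $\lambda$ has expected absolute difference $2(e^{-\lambda}-1+\lambda)\le\lambda^2$. Apply Lemma \ref{edit} with $\eta=\lambda$ in both directions. For every input of length $n$, the mutual informations over the two channels differ by at most $6\lambda(\lambda n+1)+\lambda^2n\ln(1/\lambda)$. Using this with $n=L$ and with $n\to\infty$ gives
\[
|G^{\mathrm{del}}_\lambda(L)-G_\lambda(L)|\le K\big(1+\lambda^2L\ln(1/\lambda)\big)\le K .
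\]
Since $L\le\lambda^{-3}$, the result follows from Theorem \ref{small} and \eqref{known}.
\end{IEEEproof}

\section{Conclusion}
In the worst case over $\lambda$, the genie-aided upper bound for the PRC converges at the rate $(1+o(1))\ln L/(2L)$. For $3/\lambda\le L\le\lambda^{-3}$, the capacity lies within $O(1+\ln\ln(\lambda L))/L$ of the lower end of the interval \eqref{sandwich}. We have not shown that $G_\lambda(L)\sim\frac12\ln L$ for a fixed $\lambda$. For $L>\lambda^{-3}$, the bound of Theorem \ref{small} stays near $\ln(1/\lambda)$. The limitation comes from Lemma \ref{fit}, whose simulation makes of order $\lambda w$ errors. Determining the growth of the gap at a fixed $\lambda$ remains open.

\end{document}
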